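# Tight Memory–Sample Trade-offs for Learning Polynomials of Growing Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to learn a polynomial of degree at most $g$ in $n$ variables over $\mathbb F_2$, given one pass over $T$ uniformly random evaluations. Such a polynomial has $r=\tau(n)$ coefficients, where $\tau(w)=\sum_{i\le g}\binom wi$. Storing enough examples to interpolate it takes $O(nr)$ bits. The lower bounds of Beame, Oveis Gharan and Yang and of Garg, Raz and Tal are $\Omega(nr/g)$, and they apply only up to $2^{\Theta(n/g)}$ samples. Matching bounds have been known only for constant degree. We determine the optimal memory up to an absolute constant factor, for every degree $2\le g\le n/\log n$ and every sample size $T\ge16r$. It equals $\Theta(r+w\,\tau(w))$, where $w\approx\max\{0,\,n-\log(T/r)\}$. The lower bound holds for arbitrary learners, and it exceeds what the extractor condition behind earlier bounds can certify.

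## 1 Introduction

A learner that cannot store its data may need far more of it. Following questions of Shamir [15] and of Steinhardt, Valiant and Wager [16], Raz [13] proved that learning a parity on $n$ bits from a stream requires either $\Omega(n^2)$ bits of memory or exponentially many samples. A basic generalization replaces the parity by a polynomial $f:\mathbb F_2^n\to\mathbb F_2$ of degree at most $g$. The learner sees the values of $f$ at uniformly random points, and has to recover its

$$r=\tau(n)\quad\text{coefficients, where}\quad \tau(w):=\sum_{i=0}^{g}\binom wi .$$

The obvious learner stores $r$ linearly independent examples and solves a linear system. This takes $O(nr)$ bits, since the monomials of an example can be recomputed from its $n$ coordinates. Beame, Oveis Gharan and Yang [1], and independently Garg, Raz and Tal [6], showed that every learner needs either $\Omega(nr/g)$ bits or $2^{\Omega(n/g)}$ samples.

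For constant $g$, this is tight, and the picture has recently been refined. Farhat and Didehvar [4] show that for fixed degree and memory $r\le M=o(nr)$, the optimal sample size is $2^{\,n-\Theta_g(M^{1/(g+1)})}$, where the hidden constants depend on $g$. Label noise has also been studied, for parities [5, 18] and for polynomials [4, 5, 19].

When the degree grows with $n$, the trade-off has remained open. The upper and lower bounds differ by a factor of $g$, and the lower bound stops at $2^{\Theta(n/g)}$ samples. Since about $r$ samples are needed in any case, it becomes void once $g$ exceeds a constant multiple of $\sqrt{n/\log n}$.

The factor $g$ is inherent to the method. The general theorem of [6] gives a memory bound of $\Omega(\alpha\beta)$ when the labels are nearly balanced on every rectangle containing a $2^{-\alpha}$ fraction of the inputs and a $2^{-\beta}$ fraction of the targets. However, a $2^{-\tau(n-\alpha)}$ fraction of the polynomials vanish on a given subcube of codimension $\alpha$. This forces $\alpha\beta\le\alpha\,\tau(n-\alpha)=O(nr/g)$.

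In this work, we close the gap and determine the entire trade-off curve. The main step is to show that, although such unbalanced rectangles exist, a learner with too few samples almost never reaches a state that resembles one.

### 1.1 Contributions

Throughout the paper, logarithms are in base 2, $n$ exceeds a sufficiently large absolute constant, and $2\le g\le n/\log n$ unless stated otherwise. All hidden constants are absolute. Let $M^*(T)$ be the least memory with which a one-pass learner recovers $f$ from $T$ samples with probability at least $2/3$.

**Theorem 1.1 (Main result).** *Let $T\ge16r$, and let $w$ be the least nonnegative integer with $16\,r\,2^{n-w}\le T$. Then*

$$M^*(T)=\Theta\big(r+w\,\tau(w)\big).$$

The condition $T\ge16r$ is mild, since fewer than $r-1$ samples never suffice. The theorem combines the following two bounds.

**Theorem 1.2 (Upper bound).** *For every integer $w$ with $4g\le w\le n$, there is a deterministic learner that uses $16\,r\,2^{n-w}$ samples and $O(r+w\,\tau(w))$ bits of memory.*

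**Theorem 1.3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $w\le n$ satisfy $w\,\tau(w)\ge r$. Then a learner with at most $32\,r\,2^{n-w}$ samples and at most $c\,w\,\tau(w)$ bits recovers a uniformly random $f$ with probability at most $2^{1-n}$.*

The proof of Theorem 1.1 splits into four cases:

- **Case I:** $w\,\tau(w)<r$, so the size of the output dominates.
- **Case II:** $w\,\tau(w)\ge r$ and $g<4000$, so the degree is bounded.
- **Case III:** $w\,\tau(w)\ge r$, $g\ge4000$ and $w\ge0.97n$. This is where the factor $g$ is removed from the bounds of [1, 6].
- **Case IV:** $w\,\tau(w)\ge r$, $g\ge4000$ and $w<0.97n$, so the sample size is exponential in $n$.

Cases II–IV rely on a tail bound for random polynomials, which may be useful elsewhere. Write $\chi_f(x)=(-1)^{f(x)}$, and let $\|\cdot\|$ be the unnormalized Euclidean norm.

**Theorem 1.4 (Tail bound).** *Let $n,q\ge0$ and $g\ge1$ be arbitrary integers, and let $f$ be a uniformly random polynomial of degree at most $g$. For every $a:\mathbb F_2^n\to\mathbb R$,*

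$$\Pr\big[\langle a,\chi_f\rangle>169\cdot2^{q/2}\,\|a\|\big]\le2^{-\tau(q)-1}.$$

The indicator of a $q$-dimensional subcube shows that this is tight apart from the numerical constants. The closest earlier results are those of Ben-Eliezer, Hod and Lovett [2], on constant $a$ and bias $2^{-\Theta(n/g)}$, and of Wei [17], which determines how likely $f$ can be to vanish on a set of a given size.

**Table 1: The main parameters.**

| Parameter | Origin | Meaning |
|---|---|---|
| $n$, $g$ | Target class | Number of variables and degree |
| $r=\tau(n)$ | Target class | Number of coefficients |
| $M$, $T$ | Learner | Bits of memory and number of samples |
| $w$ | Analysis | Dimension of a subcube that receives about $r$ of the $T$ samples |

**Table 2: Memory bounds for unbounded degree.** Here $T\ge16r$, and $c_0>0$ is a small constant.

| Samples | Earlier lower bound | Storing examples | Theorem 1.1 |
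|---|---|---|---|
| $T\le2^{c_0n/g}$ | $\Omega(nr/g)$ [1, 6] | $O(nr)$ | $\Theta(nr)$ |
| $2^{c_0n/g}<T\le r\,2^{n/g}$ | $\Omega(r)$ (output size) | $O(nr)$ | $\Theta(nr)$ |
| $T>r\,2^{n/g}$ | $\Omega(r)$ (output size) | $O(nr)$ | $\Theta(r+w\,\tau(w))$ |

### 1.2 Parameters and discussion

For $T=16\,r\,2^{\ell}$ with $\ell\le n/2$, Theorem 1.1 reads

$$M^*(T)=\Theta\big(r+nr\cdot2^{-\Theta(\ell g/n)}\big).$$

Storing raw examples is therefore optimal up to a constant factor as long as $\ell=O(n/g)$. After that, each halving of the memory multiplies the sample size by $2^{\Theta(n/g)}$. For $g\ge4\log n$, the memory reaches $O(r)$ at $\ell=\Theta(n\log n/g)$.

Suppose next that the sample size is polynomial, say $T=r^2$. Then $\Theta(nr)$ bits are required exactly when $g=O(\sqrt{n/\log n})$. Once $g$ exceeds a constant multiple of $\sqrt n$, already $O(r)$ bits suffice.

For a concrete comparison, take $g=n^{1/3}$ and $T=r^2$. The earlier bound is $\Omega(n^{2/3}r)$, and the true value is $\Theta(nr)$. For $g=n^{2/3}$, the earlier bound is void. Here the optimal memory is $\Theta(nr)$ with $16r$ samples, and it falls to $\Theta(r)$ with $r^{1+o(1)}$ samples.

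## 2 Preliminaries

### 2.1 Learning polynomials

Let $\mathcal P_{n,j}$ be the space of multilinear polynomials of degree at most $j$ in $n$ variables over $\mathbb F_2$, viewed as functions. It is invariant under invertible affine changes of the variables.

**Problem 2.1.** *An unknown $f\in\mathcal P_{n,g}$ is fixed. The learner receives $z_i=(x_i,\chi_f(x_i))$ for $i=1,\dots,T$, where the $x_i\in\mathbb F_2^n$ are independent and uniform. For every $f$, it must output $f$ with probability at least $2/3$.*

### 2.2 Counting monomials

Let $\tau_j(p)=\sum_{i\le j}\binom pi=\dim\mathcal P_{p,j}$, so that $\tau=\tau_g$. Pascal's rule gives $\tau_j(p)=\tau_j(p-1)+\tau_{j-1}(p-1)$. The next two estimates are proved in Appendix D.

**Lemma 2.1.** *For all integers $1\le g\le p$,*

$$1-\frac gp\le\frac{\tau_g(p-1)}{\tau_g(p)}\le1-\frac g{2p}.$$

*Consequently, for integers $a\ge0$:*

- (a) *$\tau(p-a)\le2^{-ag/(2p)}\,\tau(p)$ if $p-a\ge g$;*
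- (b) *$\tau(p-a)\ge2^{-4ag/p}\,\tau(p)$ if $a\le p/2$ and $g\le p/4$.*

**Lemma 2.2.** *If $w\le n$ and $w\,\tau(w)\ge r$, then $w\ge\sqrt n-1$, $\;g\log n\le5w$, and $\tau(w)\ge n^{4/3}/2$.*

For $Z\subseteq\mathbb F_2^n$, let $h_j(Z)$ be the dimension of the space of restrictions to $Z$ of members of $\mathcal P_{n,j}$. Equivalently, it is the rank of the vectors $\mathrm{ev}_j(x)$ for $x\in Z$, where $\mathrm{ev}_j(x)$ lists the values at $x$ of all monomials of degree at most $j$.

### 2.3 Model of computation

We use the branching program model of [13]. A learner with $M$ bits has states $S_0,\dots,S_T\in\{0,1\}^M$. The state $S_0$ is fixed, $S_i$ is an arbitrary function of $(i,S_{i-1},z_i)$, and the output is a function of $S_T$. Computation within a step is free.

Learners may be randomized. In the lower bound $f$ is uniform, so we can fix the random choices and assume that the learner is deterministic.

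Entropies and divergences are measured in bits. An expression such as $P(f\mid S_t)$ denotes a conditional probability mass function evaluated at the realized values.

## 3 The Memory Cost of Learning Polynomials

This section proves the upper bound and derives the lower bound from a sequence of lemmas. These lemmas are proved in Appendices A–C.

### 3.1 Intuition: which inputs are predictable

A stream of $r\,2^{n-w}$ samples sends about $r$ points into each subcube of dimension $w$. On such a subcube, $f$ has only $\tau(w)$ coefficients, and an example takes only $w+1$ bits. This explains the term $w\,\tau(w)$.

For the converse, consider a learner that acquires $k=\Theta(\tau(w))$ bits of information about $f$. Call an input *predictable* if its label can be guessed from an earlier state together with the final state. Roughly $k$ of the samples must be predictable in this sense. If there are $N$ predictable inputs, then each such sample costs about $\log(2^w/N)$ bits of memory.

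Counting dimensions only gives $N\le2^{w-\Theta(w/g)}$, and this is how the factor $g$ gets lost. We need to show $N\le2^{w-\Omega(w)}$.

We do so by using the weak bound a second time. It implies that the learner knows very little about the restriction of $f$ to any *fixed* set of small rank. On the other hand, a large predictable set would reveal a lot about the restriction to some member of a short, fixed list of such sets. The list consists of subcubes in Case III, and of low-degree closures of small sets in Case IV.

### 3.2 Generic upper bound

The learner keeps raw coordinates and recomputes their monomials on demand, as in [1]. Balancing $w\,\tau(w)$ against the available memory is also how Papp, Sobczyk and Zouzias [12] choose tile sizes for polynomial attention, and we adopt their notation. For fixed degree, an upper bound of this form appears in [4].

We use the following case of Wei's theorem on the generalized Hamming weights of Reed–Muller codes [17]. *For $0\le i\le j\le w$, if a subspace of $\mathcal P_{w,j}$ has dimension at least $\tau_{j-i}(w-i)$, then there are at least $2^{w-i}$ points at which some member of it is nonzero.*

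*Proof of Theorem 1.2.* Write $x=(x',x'')$ with $x'\in\mathbb F_2^w$, and expand

$$f(x)=\sum_{|B|\le g}f_B(x')\prod_{i\in B}x''_i,\qquad f_B\in\mathcal P_{w,\,g-|B|}.$$

The learner runs one phase for each $B$, in order of increasing size. In phase $B$, it uses only samples for which $x''$ is the indicator vector of $B$. For these, $f(x)=\sum_{B'\subseteq B}f_{B'}(x')$. All terms with $B'\ne B$ are already known, so the learner obtains $f_B(x')$.

Let $j=g-|B|$. The learner stores $(x',f_B(x'))$ whenever this increases the rank of the stored vectors $\mathrm{ev}_j(x')$. At rank $\tau_j(w)$, it solves for $f_B$ and discards the examples. The memory used is at most $r+(w+1)\tau(w)+O(\log r)$.

Let $D$ be the dimension of the subspace of $\mathcal P_{w,j}$ that vanishes on the stored points. If $D\ge\tau_{j-i}(w-i)$, then by Wei's theorem the rank increases after at most $2^i\cdot2^{n-w}$ samples in expectation. Lemma 2.1 and Pascal's rule give $\tau_{j-i}(w-i)\le4^{-i}\tau_j(w)$, because $j\le w/4$. The expected length of the phase is therefore at most

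$$2^{n-w}\Big(1+\sum_{i=1}^{j}2^i\,\tau_{j-i+1}(w-i+1)\Big)\le5\cdot2^{n-w}\,\tau_j(w).$$

Since $\sum_B\tau_{g-|B|}(w)=r$, the expected total is at most $5r\,2^{n-w}$. By Markov's inequality, $16r\,2^{n-w}$ samples suffice with probability at least $11/16$. ∎

### 3.3 Case I, and the proof of Theorem 1.1

Let $w_0$ be the least integer with $w_0\,\tau(w_0)\ge r$. Lemma 2.2 gives $w_0\ge4g$, and minimality gives $w_0\,\tau(w_0)\le4(w_0-1)\,\tau(w_0-1)<4r$. Applying Theorem 1.2 to $\max\{w,w_0\}$ proves the upper bound of Theorem 1.1 in all cases.

A successful learner must be able to output at least $\frac23\cdot2^r$ different polynomials, so $M^*(T)\ge r-1$. This settles Case I. In the other cases $w\ge1$, so $T<32r\,2^{n-w}$ and Theorem 1.3 applies. It remains to prove that theorem.

### 3.4 Generic lower bound

Fix $w$ and a learner as in Theorem 1.3, and let $m=w-\lceil502\log n\rceil$. Lemmas 2.1(b) and 2.2 give $m\ge w/2$ and $\tau(m)=\Omega(\tau(w))$. Together with $r\le n\,\tau(w)$, they imply

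$$m\ge\frac{\sqrt n}{2},\qquad g\le\frac{10m}{\log n},\qquad\tau(m)\ge\max\Big\{n^{5/4},\frac r{n^2}\Big\},\qquad T\le\frac{2^{n-m}\,\tau(m)}{n^{500}}. \tag{1}$$

In particular, $T\le2^n$. By Lemma 2.1(a), the bound $\tau(m)\ge r/n^2$ also gives

$$(n-m)\,g\le4n\log n. \tag{2}$$

We fix the parameters

$$u=\lceil m/g\rceil,\qquad m_0=m-\lfloor m/g\rfloor,\qquad k=\tau(m_0)/4,\qquad\theta=m/10^4 .$$

By Lemma 2.1(b), $\tau(m)/64\le k\le\tau(m)/4$.

Let $P$ be the uniform distribution on outcomes $(f,x_1,\dots,x_T)$. For $0\le s\le t\le T$, write $\sigma_{s,t}=(S_s,S_t)$.

**Definition 3.1.** An outcome is *$(s,t)$-tame* if $P(f\mid\sigma_{\min(s,i),\,i})\le2^{2k-r}$ for all $i\le t$. A distribution $Q$ on outcomes is *$(\lambda,s,t)$-admissible* if it is supported on $(s,t)$-tame outcomes and $Q\le2^\lambda P$ pointwise. For such a $Q$, we write $\sigma=\sigma_{s,t}$ and define the *bias vector*

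$$b_\sigma(\xi)=\mathbb E_Q[\chi_f(\xi)\mid\sigma],\qquad\xi\in\mathbb F_2^n .$$

Finally, let $N(\lambda)=1+\sup\mathbb E_Q\|b_\sigma\|^2$. The supremum is over all $s\le t$ and all $(\lambda,s,t)$-admissible $Q$.

The function $N$ is nondecreasing, and it plays the role of the number of predictable inputs. The following lemma turns a bound on predictability into a memory bound.

**Key Lemma 3.1.** *Suppose that for all $s\le t$, every $(3n,s,t)$-admissible $Q$ satisfies*

$$\mathbb E_Q\sum_{\xi}\big(\cosh(\theta\,b_\sigma(\xi))-1\big)\le n^3\,2^m. \tag{3}$$

*If $M\le\theta k/8$, then the learner succeeds with probability at most $2^{1-n}$.*

Since $\theta k=\Omega(w\,\tau(w))$, Theorem 1.3 follows once we verify (3). We will use that $\cosh(\theta b)-1\le e^\theta b^2$ for $|b|\le1$, so the left side of (3) is at most $e^\theta N(3n)$.

We have two tools for this verification. The first is the weak bound of Section 3.1. The second limits what a pair of states can reveal about a fixed linear image of $f$.

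**Lemma 3.2.** *We have $N(k)\le2^{15+m_0}$.*

**Lemma 3.3.** *Let $Q$ be $(\lambda,s,t)$-admissible, and let $F$ be the image of $f$ under a fixed linear map of rank $d$. Then*

$$d-H_Q(F\mid\sigma)\le3\lambda+4\,T\,2^{-n}\,N(\lambda+d+n).$$

### 3.5 Case II: bounded degree

If $g<4000$, then $e^\theta\le2^{m/6000}\le2^{m-m_0}$. Since $3n\le k$, Lemma 3.2 gives $e^\theta N(3n)\le2^{15+m}$. This proves (3).

### 3.6 Case III: when $w$ is close to $n$

Here we partition the inputs into parallel subcubes and apply Lemma 3.3 to the restriction of $f$ to each of them. This bounds $N$ at one argument in terms of $N$ at a larger argument. Starting from Lemma 3.2 and doubling the saving in each round, we obtain the following.

**Lemma 3.4.** *In Case III, $N(3n)\le2^{15+m-m/32}$.*

Since $e^\theta\le2^{m/32}$, this proves (3).

### 3.7 Case IV: exponentially many samples

For small $w$, there are too many subcubes to sum over. We use a different list of sets, each of which is described by a few of its points.

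**Lemma 3.5.** *In Case IV, let $j=g-\lfloor g/20\rfloor$. There is a family $\mathfrak F$ of at most $2^{n\binom mj}$ sets $K\subseteq\mathbb F_2^n$, each with $h_g(K)\le k/2$, that has the following property. If $|Z|\ge2^{0.9m}$ and $h_g(Z)\le2g^2\tau(m)$, then some $K\in\mathfrak F$ satisfies $h_g(Z\cap K)\ge4^{-g}\tau(m)$.*

Combined with Lemma 3.3, this controls the set of strongly biased inputs,

$$Z_\sigma=\{\xi:|b_\sigma(\xi)|\ge1/g\}.$$

**Lemma 3.6.** *In Case IV, every $(3n,s,t)$-admissible $Q$ satisfies $Q(|Z_\sigma|\ge2^{0.9m})\le2^{1-n}$.*

We can now verify (3). The inputs in $Z_\sigma$ contribute at most $e^\theta(2^{0.9m}+2)\le2^m$ in expectation. For every other input,

$$\cosh(\theta b)-1\le\theta^2e^{\theta/g}\,b^2\le n^2\,2^{m-m_0}\,b^2 .$$

By Lemma 3.2, these inputs contribute at most $n^22^{15+m}$. Hence (3) holds, and Theorem 1.3 follows. ∎

## 4 Discussion and Conclusion

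We determined the one-pass memory complexity of learning polynomials over $\mathbb F_2$ up to an absolute constant factor, for all degrees from $2$ to $n/\log n$ and all sample sizes from $16r$ on. At every point of the trade-off, it is optimal to wait for examples in a subcube and store them unprocessed.

The lower bound is stronger than what the worst rectangle of the label matrix allows. Key Lemma 3.1 and Lemma 3.3 use almost nothing about polynomials, so they may help with other classes whose unbalanced rectangles are rare and structured.

Several questions remain. Our constants are far from optimized, and the right leading constant is unknown. We do not treat degrees above $n/\log n$, larger fields, or multiple passes. The lower bound also holds with label noise, since a learner could add the noise itself, but it does not capture the additional cost of that noise.

## A Proof of Key Lemma 3.1 and Lemmas 3.2–3.3

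### A.1 A single sample

**Lemma A.1.** *Let $(f,x,Y)$ have any joint distribution on a finite set. Put $y=\chi_f(x)$, $z=(x,y)$ and $b_Y(\xi)=\mathbb E[\chi_f(\xi)\mid Y]$. For $\gamma>1$, define*

$$J=n+1-H(z\mid Y),\qquad D=n-H(x\mid Y,f),\qquad\varepsilon=\frac{\log e}{2^n}\,\mathbb E\sum_\xi\big(\cosh(\gamma\,b_Y(\xi))-1\big).$$

*Then $J-D\le1$ and $J-D\le(D+\varepsilon)/(\gamma-1)$.*

*Proof.* All three quantities are averages over $Y$, so we may assume that $Y$ is constant. Since $H(z\mid f)=H(x\mid f)$, we have $J-D=1-I(f;z)\le1$.

Let $\alpha=\mathbb E[y\,b(x)]$. The event $y=\chi_f(x)$ has probability $1$ under the joint law of $(f,z)$, and probability $(1+\alpha)/2$ under the product of the marginals. By data processing, $I(f;z)\ge1-\log(1+\alpha)$. Hence $J-D\le\alpha\log e$.

The number $J$ is the divergence of the law of $z$ from the uniform law on $\mathbb F_2^n\times\{\pm1\}$. The variational formula for divergence therefore gives

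$$\gamma\,\alpha\log e\le J+\log\Big(2^{-n}\sum_\xi\cosh(\gamma\,b(\xi))\Big)\le J+\varepsilon .$$

Thus $\gamma(J-D)\le J+\varepsilon$, which rearranges to the claim. ∎

### A.2 Proof of Key Lemma 3.1

We look at the first moment at which the learner knows too much, following the truncation idea of [14, 6]. Charging memory to individual samples, conditionally on the preceding state, is in the spirit of [3].

Call a pair $s<t$ *violated* if $P(f\mid S_s,S_t)>2^kP(f\mid S_s)$. Order the pairs by increasing $t$, and by decreasing $s$ when $t$ is equal. Let $E_{s,t}$ be the event that $(s,t)$ is the first violated pair.

We claim that $P(E_{s,t})<2^{-3n}$. This suffices, for the following reason. There are at most $2^{2n}$ pairs, so some pair is violated with probability at most $2^{-n}$. If $(0,T)$ is not violated, then $P(f\mid S_T)\le2^{k-r}$. The success probability is thus at most $2^{-n}+2^{k-r}\le2^{1-n}$.

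Suppose then that $P(E_{s,t})\ge2^{-3n}$, and let $Q=P(\cdot\mid E_{s,t})$. We have $Q\le2^{3n}P$, and hence $\mathrm{KL}(Q\|P)\le3n$.

**Admissibility.** Let $s<s'<t$ and $i\le t$, and put $v=\min(s',i)$. Each of the pairs $(0,v)$ and $(v,i)$ either has equal entries or comes before $(s,t)$. On $E_{s,t}$, we therefore have

$$P(f\mid S_v,S_i)\le2^kP(f\mid S_v)\le2^{2k-r}.$$

So $Q$ is $(3n,s',t)$-admissible for every $s<s'<t$.

**The potential.** Write $V=S_t$. For $s\le i\le t$, let

$$\Psi_i=\mathbb E_Q\log P(V\mid S_i,f)+H_Q(V\mid S_i).$$

Then $\Psi_t=0$. By Bayes' rule, the violation says that $P(V\mid S_s,f)>2^kP(V\mid S_s)$. It follows that

$$\Psi_s\ge k-\mathbb E_Q\log\frac{Q(V\mid S_s)}{P(V\mid S_s)}\ge k-3n. \tag{4}$$

**One step.** For $s<i\le t$, let $J_i,D_i,\varepsilon_i$ be the quantities of Lemma A.1 under $Q$, with $x=x_i$, $Y=(S_{i-1},V)$ and $\gamma=\theta$. Also let

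$$\kappa_i=\mathbb E_Q\log\frac{Q(x_i\mid f,V,x_{<i})}{P(x_i\mid f,V,x_{<i})}.$$

Under $P$ and given $f$, the future of the computation depends on the past only through the current state. Hence

$$P(x_i\mid f,V,x_{<i})=2^{-n}\,\frac{P(V\mid S_i,f)}{P(V\mid S_{i-1},f)} .$$

Since $S_{i-1}$ is a function of $(f,x_{<i})$, this yields

$$\mathbb E_Q\log\frac{P(V\mid S_{i-1},f)}{P(V\mid S_i,f)}=\kappa_i-n+H_Q(x_i\mid f,V,x_{<i})\le\kappa_i-D_i .$$

Since $S_i$ is a function of $(S_{i-1},z_i)$, we also have

$$H_Q(V\mid S_{i-1})-H_Q(V\mid S_i)\le I_Q(V;z_i\mid S_{i-1})\le J_i .$$

Adding the last two inequalities gives

$$\Psi_{i-1}-\Psi_i\le\kappa_i+J_i-D_i. \tag{5}$$

**Summation.** The chain rule for divergence gives $\sum_i\kappa_i\le3n$. The chain rule for entropy gives

$$\sum_iD_i\le nt-H_Q(x_{\le t}\mid f,V)\le nt-H_Q(x_{\le t}\mid f)+M\le3n+M .$$

For $i\ge s+2$, the distribution $Q$ is $(3n,i-1,t)$-admissible. By (3) and (1),

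$$\sum_{i\ge s+2}\varepsilon_i\le(\log e)\,T\,2^{-n}\,n^3\,2^m\le k/4 .$$

Now sum (5), using the first bound of Lemma A.1 for $i=s+1$ and the second bound for all other $i$. With (4) and $\theta-1\ge\theta/2\ge1$, we get

$$k-3n\le3n+1+\frac{3n+M+k/4}{\theta-1}\le6n+1+\frac k2 .$$

This contradicts $k\ge n^{5/4}/64$. ∎

### A.3 Proof of Lemma 3.2

We first record a step that is used again in Appendix B.

**Lemma A.2.** *Let $Q$ be admissible, let $K\subseteq\mathbb F_2^n$, and let $\beta_\sigma$ equal $b_\sigma$ on $K$ and $0$ elsewhere. Let $G$ be the event $\langle\beta_\sigma,\chi_f\rangle>169\cdot2^{q/2}\|\beta_\sigma\|$, where $q\ge0$. If $Q(G)\le2^{-n}$, then $\mathbb E_Q\|\beta_\sigma\|^2\le2^{15+q}-1$.*

*Proof.* The inner product never exceeds $2^n$, so

$$\mathbb E_Q\|\beta_\sigma\|^2=\mathbb E_Q\langle\beta_\sigma,\chi_f\rangle\le169\cdot2^{q/2}\,\mathbb E_Q\|\beta_\sigma\|+1\le\tfrac12\,169^2\,2^q+\tfrac12\,\mathbb E_Q\|\beta_\sigma\|^2+1 .$$

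The claim follows from $169^2+3\le2^{15}$. ∎

Now let $Q$ be $(k,s,t)$-admissible. By tameness, $Q(f,\sigma)\le2^k\cdot2^{2k-r}P(\sigma)$ for all values of $f$ and $\sigma$. Take $K=\mathbb F_2^n$ and $q=m_0$, so that $\tau(q)=4k$. By Theorem 1.4, for each value of $\sigma$, at most $2^{r-4k}$ polynomials satisfy $G$. Hence $Q(G)\le2^{-k}\le2^{-n}$, and Lemma A.2 gives $N(k)\le2^{15+m_0}$. ∎

### A.4 Proof of Lemma 3.3

Let $\sigma_i=\sigma_{\min(s,i),\,i}$. Then $\sigma_0$ is constant, $\sigma_t=\sigma$, and $\sigma_i$ is a function of $(\sigma_{i-1},z_i)$. Apply Lemma A.1 under $Q$, with $x=x_i$, $Y=Y_i:=(\sigma_{i-1},F)$ and $\gamma=2$. This gives

$$H_Q(F\mid\sigma_{i-1})-H_Q(F\mid\sigma_i)\le I_Q(F;z_i\mid\sigma_{i-1})\le J_i\le2D_i+\varepsilon_i. \tag{6}$$

Since $F$ is uniform on $2^d$ values under $P$, we have $d-H_Q(F)\le\lambda$. Since $Y_i$ is a function of $(f,x_{<i})$, we have $\sum_iD_i\le nt-H_Q(x_{\le t}\mid f)\le\lambda$.

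It remains to bound $\varepsilon_i$. As $(\log e)(\cosh2-1)<4$, we have $\varepsilon_i\le4\cdot2^{-n}\,\mathbb E_Q\|b_{Y_i}\|^2$. If $Q(F=\phi)\ge2^{-d-n}$, then $Q(\cdot\mid F=\phi)$ is $(\lambda+d+n,\min(s,i-1),i-1)$-admissible. The other values $\phi$ have total probability at most $2^{-n}$, so they contribute at most $1$ to $\mathbb E_Q\|b_{Y_i}\|^2$.

Therefore $\varepsilon_i\le4\cdot2^{-n}N(\lambda+d+n)$. Summing (6) over $i\le t$ proves the lemma. ∎

## B Proof of Lemma 3.4

### B.1 One round

**Lemma B.1.** *Let $0\le q\le p\le n$ be integers, and suppose that*

$$\tau(q)\ge3(\lambda+n)+4\,T\,2^{-n}\,N\big(\lambda+2n+\tau(p)\big).$$

*Then $N(\lambda)\le2^{15+n-p+q}$.*

*Proof.* Let $Q$ be $(\lambda,s,t)$-admissible, and let $K$ be a subcube of dimension $p$. Let $F\in\mathcal P_{p,g}$ be the restriction of $f$ to $K$, and let $G$ be the event of Lemma A.2. By Theorem 1.4, for each value of $\sigma$, the event $G$ confines $F$ to at most $2^{\tau(p)-\tau(q)-1}$ values.

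Suppose that $Q(G)>2^{-n}$. Then $Q'=Q(\cdot\mid G)$ is $(\lambda+n,s,t)$-admissible, and $\tau(p)-H_{Q'}(F\mid\sigma)\ge\tau(q)+1$. This contradicts Lemma 3.3.

Thus Lemma A.2 applies to $K$. Summing its conclusion over $2^{n-p}$ parallel subcubes proves the claim. ∎

### B.2 Doubling

Let $\Delta=n-m$. In Case III, we have $\Delta\le m/32$. Put $a_0=\max\{8u,2\Delta\}$, and note that $a_0\le m/16$ because $g\ge4000$. We show by induction that

$$N\big(\tau(m-8a)\big)\le2^{15+n-2a} \tag{7}$$

for every $a\in\{a_0,2a_0,4a_0,\dots\}$ with $a\le m/16$.

We apply Lemma B.1 with $\lambda=\tau(m-8a)$, $q=m-7a$ and $p=m-5a$. Here $\lambda\ge m^2/8\ge3n$. Since $a\ge8u$, Lemma 2.1(a) shows that lowering the argument of $\tau$ by $a$ within $[m/2,m]$ divides its value by at least $16$. Hence

$$3(\lambda+n)\le\tau(q)/2\qquad\text{and}\qquad\lambda+2n+\tau(p)\le\tau(m-4a).$$

Lemma 2.1(b) gives $\tau(q)\ge2^{-28ag/m}\tau(m)$. By the bound on $T$ in (1), the hypothesis of Lemma B.1 therefore holds as soon as

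$$N\big(\tau(m-4a)\big)\le n^{499}\,2^{\,m-28ag/m}. \tag{8}$$

For $a=a_0$, we have $\tau(m-4a)\le2^{-16}\tau(m)\le k$. By Lemma 3.2, the left side of (8) is at most $2^{15+m}$. Moreover, (2) gives $a_0g/m\le9\log n$, so $2^{28a_0g/m}\le n^{252}$. Thus (8) holds.

For larger $a$, the induction hypothesis at $a/2$ bounds the left side of (8) by $2^{15+m+\Delta-a}\le2^{15+m-a/2}$. Since $28g/m\le1/2$ by (1), inequality (8) holds again. This proves (7).

The largest allowed $a$ exceeds $m/32$. For this $a$, inequality (7) gives

$$N(3n)\le2^{15+m+\Delta-m/16}\le2^{15+m-m/32}. \qquad ∎$$

## C Proofs of Lemmas 3.5 and 3.6

In Case IV we have $n-m>0.03n$, so (2) gives $4000\le g\le134\log n$. Let $\nu=\lfloor g/20\rfloor$ and $j=g-\nu$. For $j<i\le g$, the ratio $\binom mi/\binom m{i-1}$ lies between $m/(2g)$ and $2m/g$. Also, $\binom mg\le\tau(m)\le2\binom mg$. Hence

$$\Big(\frac m{2g}\Big)^{\nu}\binom mj\le\tau(m)\le2\Big(\frac{2m}g\Big)^{\nu}\binom mj. \tag{9}$$

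### C.1 Ranks in different degrees

**Lemma C.1.** *Let $i,a\ge1$ and $|Z|\ge3^{a+1}$. Then some $Z'\subseteq Z$ has $|Z'|\ge3^{-a}|Z|$ and $h_{i-1}(Z')\le h_i(Z)/a$.*

*Proof.* For a uniformly random linear form $\ell$, the sum $\sum_{x\in Z}(-1)^{\ell(x)}$ has second moment $|Z|$. If $|Z|\ge9$, some $\ell$ therefore splits $Z$ into parts $Z^0=Z\cap\{\ell=0\}$ and $Z^1=Z\cap\{\ell=1\}$ that both have size at least $|Z|/3$.

For $\psi\in\mathcal P_{n,i-1}$, the product $\ell\psi$ vanishes on $Z^0$ and equals $\psi$ on $Z^1$. It follows that

$$h_i(Z)\ge h_i(Z^0)+h_{i-1}(Z^1).$$

Repeat the split on $Z^0$, for $a$ splits in total. This produces $a$ sets of size at least $3^{-a}|Z|$ whose values of $h_{i-1}$ sum to at most $h_i(Z)$. ∎

The next lemma is a standard consequence of the Kruskal–Katona theorem [10, 8], which we use in the following form. *For integers $1\le j\le i\le p$, if a family of $i$-element sets has more than $\binom pi$ members, then its members have more than $\binom pj$ distinct $j$-element subsets.*

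**Lemma C.2.** *If $p\ge g$ and $h_j(K)\le\binom pj$, then $h_g(K)\le\tau(p)$.*

*Proof.* Order the multilinear monomials by degree, and lexicographically within each degree. Call a monomial *standard* if, as a function on $K$, it is not a linear combination of earlier monomials. Exactly $h_i(K)$ standard monomials have degree at most $i$.

Multiplying a relation by a new variable shows that multiples of nonstandard monomials are nonstandard. Thus the standard monomials, viewed as sets of variables, are closed under taking subsets.

At most $\binom pj$ of them have degree at most $j$. By the Kruskal–Katona theorem, at most $\binom pi$ have degree $i$, for each $j<i\le g$. The total is at most $\tau(p)$. ∎

### C.2 Proof of Lemma 3.5

We use the finite-degree closure of Nie and Wang [11]. Describing a containing set by a few of its points is an idea that goes back to Kleitman and Winston [9].

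For a nonempty set $Z$, let

$$\mathrm{cl}(Z)=\{x:\mathrm{ev}_j(x)\in\operatorname{span}\mathrm{ev}_j(Z)\},$$

so that $h_j(\mathrm{cl}(Z))=h_j(Z)$. Put $p=m-14u$, and let $\mathfrak F$ consist of all sets $\mathrm{cl}(Z)$ with $h_j(Z)\le\binom pj$.

Each member of $\mathfrak F$ is determined by a list of $\binom mj$ points, with repetitions allowed. This gives the bound on $|\mathfrak F|$. By Lemmas C.2 and 2.1(a), each member $K$ satisfies $h_g(K)\le\tau(p)\le2^{-7}\tau(m)\le k/2$.

Now let $|Z|\ge2^{0.9m}$ and $h_g(Z)\le2g^2\tau(m)$. Apply Lemma C.1 with $a=4u$, successively for $i=g,g-1,\dots,j+1$. Since $a\nu\le m/4$, all intermediate sets are large enough, and we obtain $Z'\subseteq Z$ with

$$|Z'|\ge3^{-m/4}\,2^{0.9m}\ge2^{0.503m}.$$

By (9) and $g\ge4000$, its rank satisfies

$$h_j(Z')\le2g^2\,\tau(m)\Big(\frac g{4m}\Big)^\nu\le4g^2\,2^{-\nu}\binom mj\le2^{-112}\binom mj .$$

On the other hand, $\binom pj\ge(1-2g/m)^{14u}\binom mj\ge2^{-112}\binom mj$, because $u\le2m/g$. Hence $K=\mathrm{cl}(Z')$ belongs to $\mathfrak F$.

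Finally, a random polynomial vanishes on $Z'$ with probability $2^{-h_g(Z')}$. We apply Theorem 1.4 to the indicator of $Z'$ with $q=\lceil m/2\rceil$, noting that $|Z'|>169^2\,2^q$. Together with Lemma 2.1(b), this gives

$$h_g(Z\cap K)\ge h_g(Z')\ge\tau(q)\ge4^{-g}\tau(m). \qquad ∎$$

### C.3 Proof of Lemma 3.6

We begin with the entropy argument for Chang's inequality [7]. Fix a value $v$ of $\sigma$ and a set $K$. Choose $h_g(Z_v\cap K)$ points of $Z_v\cap K$ whose vectors $\mathrm{ev}_g$ are independent, and extend them to $h_g(K)$ such points of $K$. The values of $f$ at these points determine $f|_K$. Given $\sigma=v$, the value at a point of $Z_v$ has entropy at most $1-1/(2g^2)$. By subadditivity,

$$h_g(K)-H_Q\big(f|_K\mid\sigma=v\big)\ge\frac{h_g(Z_v\cap K)}{2g^2}. \tag{10}$$

Call $v$ *regular* if $Q(\sigma=v)\ge2^{-n}P(\sigma=v)>0$. The other values have total $Q$-probability at most $2^{-n}$. For regular $v$, admissibility gives

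$$Q(f\mid\sigma=v)\le2^{4n+2k-r}\le2^{\tau(m)-r}.$$

Applying (10) to $K=\mathbb F_2^n$ then gives $h_g(Z_v)\le2g^2\tau(m)$.

Suppose the lemma is false. Then the regular values $v$ with $|Z_v|\ge2^{0.9m}$ have probability at least $2^{-n}$. Lemma 3.5 assigns a member of $\mathfrak F$ to each of them. Some $K\in\mathfrak F$ is assigned with probability at least $2^{-n}/|\mathfrak F|$. Let $Q'$ be $Q$ conditioned on this event. It is $(\lambda,s,t)$-admissible for $\lambda=5n\binom mj$.

The conditioning event depends only on $\sigma$, so the conditional law of $f$ given $\sigma$ is unchanged. By (10),

$$h_g(K)-H_{Q'}\big(f|_K\mid\sigma\big)\ge\frac{4^{-g}\tau(m)}{2g^2}\ge8^{-g}\tau(m). \tag{11}$$

We now bound the same quantity from above. Since $2g/m\le n^{-1/3}$, inequality (9) gives

$$\lambda\le5n^{1-\nu/3}\,\tau(m)\le5n^{-g/100}\,\tau(m)\le8^{-g}\tau(m)/12 .$$

In particular, $\lambda+h_g(K)+n\le k$. By Lemmas 3.3 and 3.2 and by (1), the left side of (11) is at most

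$$3\lambda+2^{17}n^{-500}\,\tau(m)\le8^{-g}\tau(m)/2,$$

where we used $8^g\le n^{402}$. This contradicts (11). ∎

## D Technical lemmas

### D.1 Proof of Theorem 1.4

Let $\Phi_g(L)$ be the supremum of $\Pr[\langle a,\chi_f\rangle>L]$ over all $n$ and all $a$ with $\|a\|\le1$, where $f$ is uniform in $\mathcal P_{n,g}$. The signs $\chi_f(x)$ are uniform and pairwise independent, so $\Phi_g(L)\le L^{-2}$.

We claim that for $g\ge2$ and $L>4$,

$$\Phi_g(L)\le2\,\Phi_g(L')\,\Phi_{g-1}(L'),\qquad\text{where}\quad L'=\frac{L-2\sqrt L}{\sqrt2}. \tag{12}$$

Let $\|a\|\le1$. At most $L$ entries satisfy $a(x)^2>1/L$. By Cauchy–Schwarz, they contribute at most $\sqrt L$ to $\langle a,\chi_f\rangle$. Set these entries to zero. Then choose a uniformly random linear form $\ell$, and let $a^0$ and $a^1$ be the restrictions of the remaining vector to $\{\ell=0\}$ and $\{\ell=1\}$.

For fixed $f$, orthogonality of characters gives

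$$\mathbb E_\ell\big(\langle a^0,\chi_f\rangle-\langle a^1,\chi_f\rangle\big)^2\le1,\qquad\mathbb E_\ell\big(\|a^0\|^2-\|a^1\|^2\big)^2\le1/L .$$

With probability at least $1/2$ over $\ell$, these two differences are at most $2$ and $2/\sqrt L$ in absolute value. If moreover $\langle a,\chi_f\rangle>L$, then for both $i=0$ and $i=1$,

$$\langle a^i,\chi_f\rangle>\frac{L-\sqrt L-2}2=L'\cdot\frac{1+1/\sqrt L}{\sqrt2}\ge L'\,\|a^i\| .$$

Hence $\Pr[\langle a,\chi_f\rangle>L]$ is at most twice the probability, over $f$ and $\ell$, that $\langle a^i,\chi_f\rangle>L'\|a^i\|$ holds for both $i$.

This is impossible for $\ell=0$, since then $a^1=0$. For fixed $\ell\ne0$, change coordinates so that $\ell=x_n$, and write $f=f_0+x_nf_1$. Here $f_0\in\mathcal P_{n-1,g}$ and $f_1\in\mathcal P_{n-1,g-1}$ are independent and uniform.

The event for $i=0$ depends only on $f_0$, and has probability at most $\Phi_g(L')$. Given $f_0$, we absorb the signs $\chi_{f_0}$ into $a^1$. The event for $i=1$ then has conditional probability at most $\Phi_{g-1}(L')$. This proves (12).

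Now define $L_q=(13\cdot2^{q/4}-11)^2$, so that $4\cdot2^{q/2}\le L_q\le169\cdot2^{q/2}$. For $q\ge1$, we have $L_q>4$. Since $11\cdot2^{1/4}>13$, we also have

$$L_q'\ge\frac{(\sqrt{L_q}-2)^2}{\sqrt2}\ge L_{q-1}.$$

We show that $\Phi_g(L_q)\le2^{-\tau_g(q)-1}$, by induction on $q$. If $q=0$ or $g=1$, then $\tau_g(q)=q+1$, and the bound follows from $\Phi_g(L_q)\le L_q^{-2}$. Otherwise, (12) and Pascal's rule give

$$\Phi_g(L_q)\le2\cdot2^{-\tau_g(q-1)-1}\cdot2^{-\tau_{g-1}(q-1)-1}=2^{-\tau_g(q)-1}. \qquad ∎$$

### D.2 Proof of Lemma 2.1

Choose a uniformly random subset of $\{1,\dots,p\}$ among those of size at most $g$. It contains $p$ with probability $1-\tau_g(p-1)/\tau_g(p)$. By symmetry, this probability is its expected size divided by $p$.

The expected size is at most $g$. It is at least $g/2$, because $\binom pi\le\binom p{g-i}$ for $i\le g/2$. This proves the first claim.

Parts (a) and (b) follow by multiplying $a$ consecutive ratios. We use $1-x\le2^{-x}$ for $x\ge0$, and $1-x\ge2^{-2x}$ for $0\le x\le1/2$. ∎

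### D.3 Proof of Lemma 2.2

Let $v=\max\{w,g\}$, so that $v\,\tau(v)\ge r$. By Lemma 2.1,

$$\frac1v\le\frac{\tau(v)}r\le\prod_{p=v+1}^n\Big(1-\frac g{2p}\Big)\le\Big(\frac{v+1}{n+1}\Big)^{g/2}.$$

Hence $v+1\ge n^{g/(g+2)}\ge\sqrt n$.

If $g<\log n$, then $g\log n\le\log^2n\le v$. If $g\ge\log n$, then $v+1\ge n/4$, and so $g\log n\le n\le5v$. In both cases $g\log n\le5v$. This forces $v>g$, so $v=w$, which proves the first two claims.

Finally, $\tau(w)\ge w^2/2$ and $r\ge n^2/2$. Therefore $\sqrt2\,\tau(w)^{3/2}\ge w\,\tau(w)\ge n^2/2$, which gives $\tau(w)\ge n^{4/3}/2$. ∎
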